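# Deterministic Mergeable Sketches for $k$-Medians over Data Streams with a Number of Words Independent of the Stream Length

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the $k$-medians problem over insertion-only streams of at most $n$ points from $\{0,\dots,\Delta-1\}^\xi$. We give a deterministic sketch that estimates the cost of every set of $k$ medians within a factor $1\pm\epsilon$. It uses $(k\xi/\epsilon)^{O(1)}$ words of $O(\log(n\Delta k\xi/\epsilon))$ bits, so the number of words depends on neither $n$ nor $\Delta$. The distance may be any suitably normalized norm computable in polynomial space, such as $\ell_1$, $\ell_2$ or $\ell_\infty$. For the Euclidean distance, $\xi\cdot(k/\epsilon)^{O(1)}$ words suffice. Sketches can be merged in any order and to any depth with the same size and accuracy. To our knowledge, earlier deterministic $(1+\epsilon)$-approximations all need additional logarithmic factors in the number of words. The result concerns memory: the running time is exponential in a polynomial of $k$, $\xi$ and $1/\epsilon$.

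**Keywords** data streams, $k$-medians, frequent items, coresets, mergeable summaries

## 1 Introduction

Routers, sensors and transaction systems produce points for as long as they run, and each point can usually be read only once. To cluster such data, one keeps a small sketch and computes medians from it on demand. Ideally, the sketch has a fixed number of entries and stays accurate however long the stream becomes.

The standard method cuts the stream into segments, summarizes each segment, and then summarizes the summaries [2, 4]. Every round adds error. Chong *et al.* [1] identified this accumulation as a main weakness and proposed to partition space instead of time. They treat grid cells as items, keep the dense ones with a frequent item algorithm, and merge sparse cells into their neighbors. Their approximation bound depends on the *dominance* of the cells, that is, on most points of a cell having the same optimal median. Their streaming rule is a heuristic and does not ensure this property.

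Later work has removed the dependence on the stream length by sampling. Cohen-Addad *et al.* [7] maintain a $(1+\epsilon)$-coreset for Euclidean $k$-medians in $\widetilde O(k\xi/\epsilon^3)$ words with a randomized algorithm. The best deterministic bound we know in high dimension is $k^2\xi\,(\epsilon^{-1}\log n)^{O(1)}$, due to Cohen-Addad, Saulpic and Schwiegelshohn [5]. It still comes from summarizing segments.

Frequent items, in contrast, can be counted deterministically with a fixed number of counters, and the counters of different streams can be merged freely [10, 11]. The reduction proposed in [1] thus raises a basic question. Do $k$-medians have the same properties, on all inputs, with accuracy $1+\epsilon$, and without memory exponential in the dimension? We show that they do.

Our contributions are as follows. They concern insertion-only streams of integer points, with a known upper bound $n$ on the number of points.

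- We give a deterministic mergeable sketch with $O(k^3\xi^{15}\epsilon^{-3}\log^6(2\xi/\epsilon))$ weighted points and one additive offset. It estimates the cost of every set of $k$ medians within $1\pm\epsilon$, for every norm satisfying the conditions of Section 2 (Theorem 1). No dominance or density assumption is needed.
- For the Euclidean distance, we reduce the memory to $\xi\cdot(k/\epsilon)^{O(1)}$ words (Theorem 2). This matches the randomized bound of [7] in $n$, $\Delta$ and $\xi$, though not in $k$ and $\epsilon$.
- We introduce two mechanisms that stop errors from accumulating. Inside a cell, sparse items are replaced *collectively* by items from a fixed universe of half the size. Between cells, a credit rule bounds the number of cells over all scales together.

Our algorithms use exhaustive search, so they do not meet the goal of low CPU time pursued in [1].

Section 2 defines the problem. Section 3 describes the cells and their contents, and Section 4 shows how to maintain them. Section 5 proves the two theorems. Section 6 discusses related work, and Section 7 concludes.

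## 2 Problem Definition

The data set $T$ is a multiset of at most $n$ points in $\{0,\dots,\Delta-1\}^\xi$, where $\Delta\ge2$. The parameters $n,\Delta,\xi,k$ and $\epsilon\in(0,1)$ are known in advance. A *word* has $O(\log(n\Delta k\xi/\epsilon))$ bits.

Distances are measured in a norm that satisfies
$$\|v\|_\infty\le\|v\|\le\xi\|v\|_\infty. \tag{1}$$
Every $\ell_p$ norm satisfies (1). We assume that the norm of a rational vector can be computed to any requested number of bits in polynomial space.

A *median set* is a set $M\subset\mathbb R^\xi$ with $1\le|M|\le k$. As in [1], we write
$$d(t,M)=\min_{c\in M}\|t-c\|,\qquad C_M(T)=\sum_{t\in T}d(t,M).$$

**Definition 1.** *An $\epsilon$-sketch of $T$ determines a number $\widetilde C_M$ for every median set $M$, such that $|\widetilde C_M-C_M(T)|\le\epsilon\,C_M(T)$.*

Minimizing $\widetilde C_M$ gives a $\frac{1+\epsilon}{1-\epsilon}$-approximation for the continuous $k$-medians problem.

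**Definition 2.** *A sketch is mergeable if its size and error bounds hold after any sequence of the following operations, starting from empty sketches: insert a point into a sketch, or replace two sketches by one sketch of their multiset union.*

A single stream is the special case without merges.

## 3 Grid-Based Sketch and Its Local Error

**Overview.** The sketch keeps a bounded number of cubic cells of various sizes. Each cell summarizes its points with a *cascade* of frequent item counters. The error of a cascade is a small fraction of the cell width for each point that enters it. When there are too many cells, weight is moved between cells. Most of the analysis shows that the total cost of these moves is controlled by $C_M(T)$.

### 3.1 Cascades of Counters

Let $U$ be a set of $N\ge2$ items. Let $F$ be a family of $Q\ge1$ functions from $U$ to $[-1,1]$, called *queries*. For a multiset $A$, write $f(A)=\sum_{u\in A}f(u)$.

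The next lemma says that one fixed half of the items can stand in for every large set of distinct items. Its proof combines Maurey's sampling argument [14] with random two-coloring [15].

**Lemma 1.** *Let $0<\gamma<1$, and put $q=\lceil\log_2 8Q\rceil$, $s=\lceil72\gamma^{-2}\ln 4N\rceil$ and $m=sq$. Every $V\subseteq U$ has a subset $V'$ with $|V'|\le|V|/2$ and the following property. For each set $A$ of $m$ distinct items of $V$, there is a multiset $A'$ of $m$ items of $V'$ such that*
$$|f(A)-f(A')|\le\gamma m\qquad\text{for all }f\in F. \tag{2}$$

*Proof.* If $|V|<m$, take $V'=\emptyset$. Otherwise, for $1\le r\le s$, let $\mathcal G_r$ consist of the averages of $r$ functions from $F\cup-F$, with repetition allowed. For each $g\in\mathcal G_r$, fix a set of $rq$ items of $V$ on which $g$ is largest.

Color $V$ with two colors at random. The probability that some fixed set is monochromatic is at most
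$$\sum_{r\ge1}(2Q)^r\,2^{1-rq}\le2\sum_{r\ge1}4^{-r}<1.$$
Choose a coloring for which none is monochromatic, and let $V'$ be the smaller color class.

Let $g$ lie in the convex hull of $F\cup-F$. Let $g_1\ge g_2\ge\cdots$ be its values on $V$, and let $g^*=\max_{V'}g$. Put $e_r=\sqrt{2\ln(4N)/r}$. Sample $r$ functions according to the coefficients of $g$. By Hoeffding's inequality and a union bound over $V$, some $g'\in\mathcal G_r$ is within $e_r$ of $g$ on all of $V$. Since $V'$ meets the set fixed for $g'$, we have $g^*\ge g_{rq}-2e_r$.

Split the $m$ largest values of $g$ into $s$ blocks of length $q$. This gives
$$\frac{g(A)}m\le g^*+\frac2s+\frac2s\sum_{r=1}^{s-1}e_r\le g^*+5e_s,$$
where we used $\sum_{r<s}e_r\le2se_s$ and $2/s\le e_s$.

This holds for every $g$ in the convex hull. By the minimax theorem, there is a distribution $\pi$ on $V'$ with $|f(A)/m-\mathbb E_\pi f|\le5e_s$ for all $f\in F$.

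Draw $m$ independent items from $\pi$ to form $A'$. The probability that $|f(A')/m-\mathbb E_\pi f|>e_s$ for some $f$ is at most $2Q(4N)^{-q}<1$. Since $6e_s\le\gamma$, some choice of $A'$ satisfies (2). □

The coloring only needs to be $m$-wise independent. It can therefore be taken as one output bit of a polynomial of degree less than $m$ over the field with $2^{\lceil\log_2N\rceil}$ elements. Such a polynomial has $O(m\log N)$ bits. Both the polynomial and $A'$ can be found by exhaustive search in space polynomial in $m$, apart from the space needed to enumerate and evaluate the queries.

Fix $0<\eta<1$, and let $L=\lceil\log_2N\rceil$ and $\gamma=\eta/L$. Repeated use of Lemma 1 gives sets
$$U=U_0\supseteq U_1\supseteq\cdots\supseteq U_L,\qquad|U_L|\le1.$$
These sets are fixed once and do not depend on the data.

A *cascade* has levels $0,\dots,L$. Level $j$ holds positive integer counters for fewer than $m$ items of $U_j$. New weight is added at level $0$.

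Suppose an addition gives level $j$ a set $A$ of $m$ items with positive counters, the smallest counter being $a$. We then perform an *exchange*:

1. Subtract $a$ from each of these $m$ counters, and drop those that become zero.
2. Find a multiset $A'$ in $U_{j+1}$ that satisfies (2).
3. Add its members to level $j+1$ one at a time, each with weight $a$, exchanging recursively when needed.

The first step is the decrement of Misra and Gries [10]. The other two preserve the effect of the decremented weight on the queries.

To merge two cascades, add each counter of one to the same level of the other. We may also *withdraw* weight from any counter.

**Lemma 2.** *A cascade has $O(\eta^{-2}\log^4N\log2Q)$ counters. Consider any history of additions, merges and withdrawals in which the new weight totals $W$. For $\varphi:U\to\mathbb R$, consider the net change that all exchanges make to the weighted sum of $\varphi$. Its absolute value is*

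*(a) at most $\eta W$ if $\varphi\in F$;*

*(b) at most $(\max\varphi-\min\varphi)W$ for every $\varphi$.*

*Proof.* There are fewer than $(L+1)m$ counters. In each exchange, match the $am$ removed units of weight with the $am$ added units. We can then follow each unit through the history. A unit rises one level in each of its exchanges, so it takes part in at most $L$ of them.

By (2), an exchange changes a query by at most $\gamma$ per participating unit. This proves (a). For (b), the changes along the path of one unit telescope to a difference of two values of $\varphi$. □

### 3.2 Cells

Let $P$ be the power of two with $\xi<P\le2\xi$. Put
$$B=8P\ge16,\qquad\theta=\frac{\epsilon}{12B^2},\qquad I=1+\lceil\log_B\Delta\rceil.$$
Let $J$ be the smallest power of two with $J\ge8\xi/\theta$, and let $G=J^2$. Thus $J=O(\xi^3/\epsilon)$.

A cell $x$ of *scale* $i$ is a cube of width $R(x)=B^i$, as follows.

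- The cells of scale $0$ are $t+[-\frac12,\frac12)^\xi$ with $t\in\mathbb Z^\xi$.
- For $0<i<I$, the cells are $B^i\big(z+\frac\sigma P\mathbf 1+[0,1)^\xi\big)$ with $z\in\mathbb Z^\xi$ and *shift* $\sigma\in\{0,\dots,P-1\}$. Diagonal shifts of this kind were used by Chan [16].
- The only cell of scale $I$ is the *root* $B^I[-\frac12,\frac12)^\xi$.

The *core* of a cell of width $R$ is the closed concentric cube of width $R-6R/B$.

Each cell $x$ of scale $i<I-1$ lies in the core of a cell of scale $i+1$. To see this, note that in each coordinate the boundaries of all shifts at scale $i+1$ are spaced $8B^i$ apart. So each coordinate has at most one shift with a boundary closer than $4B^i$ to the center of $x$. As $P>\xi$, some shift has no such boundary in any coordinate.

The *parent* of $x$ is the cell of scale $i+1$, with the least shift, whose core contains $x$. The parent of a cell of scale $I-1$ is the root. We only use cells that contain a data point. At scale $I-1$, such a cell lies in $[-2B^{I-1},2B^{I-1}]^\xi$, and hence in the core of the root.

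A cell with center $o$ and width $R$ has the *local grid* $o+RU$, where
$$U=\{j/J:\ j\in\mathbb Z,\ |j|\le J/2\}^\xi.$$
It stores a cascade over $U$ with $\eta=1/J$. Weight located in the closure of the cell *enters* the cell by being rounded to the nearest local grid point and added at level $0$.

All cells use the same queries. There is one query for each median set $M'\subset(J^{-1}\mathbb Z)^\xi\cap[-\xi G,\xi G]^\xi$. Its value $f_{M'}(u)$ is a multiple of $1/J$ that is within $1/J$ of
$$\big(d(u,M')-d(0,M')\big)/\xi.$$
By (1), these values lie in $[-1,1]$. We have $\log N=O(\xi\log J)$ and $\log Q=O(k\xi\log J)$. By Lemma 2, the number of counters in a cell is
$$O(k\xi^5J^2\log^5J). \tag{3}$$

### 3.3 The Error Inside a Cell

Fix a median set $M$. It is used only in the analysis. Let $H(x)$ be $B$ times the $\ell_\infty$ distance from $M$ to the core of $x$. Define the *price* of $x$ as
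$$p(x)=\max\big\{R(x),\sqrt{R(x)H(x)}\big\}.$$

**Lemma 3.** *Suppose a total weight $W$ enters the cell $x$ during some history. Then rounding and exchanges in $x$ change the weighted sum of distances to $M$ by at most $\theta\,p(x)W$ in absolute value.*

*Proof.* Translate and rescale so that $x$ has center $0$ and width $1$.

If $H(x)\ge G$, then (1) and Lemma 2(b) bound the change by $2\xi W\le\theta JW\le\theta\,p(x)W$.

Otherwise, every $u\in U$ has $d(u,M)\le\xi(G/B+1)$. A median with $\|c\|_\infty>\xi G-1$ is then never nearest to a point of $U$. Discard such medians, and round the others to $(J^{-1}\mathbb Z)^\xi$ to obtain $M'$. On $U$ we can write
$$d(u,M)=d(0,M')+\xi f_{M'}(u)+\xi\varphi(u),\qquad|\varphi(u)|\le\frac3{2J}.$$
Exchanges preserve the total weight. By the two parts of Lemma 2, they contribute at most $\xi W/J+3\xi W/J$. Rounding contributes at most $\xi W/(2J)$. The total is at most $5\xi W/J\le\theta W$. □

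## 4 Maintaining the Sketch over Data Streams

### 4.1 Generic Algorithm

Put
$$h=16kJ\log_2J,\qquad Z=hnIB^I.$$
Each data point receives weight $Z$, which lets us divide its weight using integers only.

The sketch consists of a set of *active* cells and an offset $S$, initially zero. An active cell $x$ has a cascade of total weight $w(x)$ and an integer *credit* $\kappa(x)$. A cell becomes active when weight enters it. Let $\widetilde T$ be the set of local grid points held by all cascades, with weights $\omega$. The estimate is
$$\widetilde C_M=\frac1Z\Big(S+\sum_{v\in\widetilde T}\omega(v)\,d(v,M)\Big). \tag{4}$$

To **insert** $t$, let weight $Z$ enter the scale-$0$ cell centered at $t$, at the point $t$, and add $Z$ to the credit of that cell.

To **merge** two sketches, take the union of their active cells, merge the cascades of equal cells, add their credits, and add the offsets.

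After either operation we run Algorithm 1. Chains and antichains refer to containment of cubes.

> **Algorithm 1.** Compress
>
> **while** more than $2kPh$ non-root cells are active **do**
> 1. Among them, find an antichain of $2kP$ cells or a chain of $h+1$ cells.
> 2. Let $\delta$ be the smallest credit in this group. Subtract $\delta$ from the credit of each member.
> 3. If the group is a chain, apply *descend* to it.
> 4. While some active non-root cell has credit $0$, *promote* it.

The group in Line 1 exists. If there is no chain of $h+1$ cells, then grouping the cells by their height in the containment order gives at most $h$ antichains. One of them has at least $2kP$ members.

We call Lines 2 and 3 together an *antichain step* or a *chain step*. The use of credits is borrowed from Young's Landlord rule for caching [17].

### 4.2 Cell Management Strategies

**Promote.** Let $x'$ be the parent of $x$. Withdraw all the weight of $x$, let it enter $x'$, and add $w(x)R(x')$ to $\kappa(x')$. Then deactivate $x$. A cell of weight zero is simply deactivated.

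Promotion alone would allow active cells to gather around one median at every scale, and the memory would grow with $\log\Delta$. The second operation prevents this.

**Descend.** Let the chain be $x_0\subset x_1\subset\cdots\subset x_h$, with widths $R_0<R_1<\cdots<R_h$. Let $y$ be the center of $x_0$. For $b=1,\dots,h$, do the following.

- Withdraw any $\mu_b=\lfloor\delta/R_b\rfloor$ units of weight from $x_b$.
- Let them enter $x_0$ at the point $y$. They bring no credit.
- For each unit withdrawn from a point $v$, add to $S$ an approximation of $\|v-y\|$. We use a nonnegative multiple of $R_b/(2J)$ with error at most $\xi R_b/J$.

The approximation is computed by first rounding $(v-y)/R_b$ to $(J^{-1}\mathbb Z)^\xi$. Units from the same counter are handled together.

All operations preserve the invariant
$$0\le\kappa(x)\le w(x)R(x). \tag{5}$$
In a chain step, for example, $\kappa(x_b)$ falls by $\delta$, while $w(x_b)R_b$ falls by at most $\delta$. The invariant also shows that the $\mu_b$ units are available.

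**Lemma 4.** *A history with at most $n$ insertions contains at most $nI$ steps. Each sketch holds $O(k^3\xi^{15}\epsilon^{-3}\log^6(2\xi/\epsilon))$ weighted points. It can be maintained in $(k\xi/\epsilon)^{O(1)}$ words, including working memory.*

*Proof.* Sum $I-\mathrm{scale}(x)$ over the active cells of all sketches. An insertion increases this sum by at most $I$. Merges and steps do not increase it, and a promotion decreases it by at least $1$. Every step is followed by a promotion, which proves the first claim.

After compression there are at most $2kPh+1$ active cells, and during a merge there are at most twice as many. Multiplying by (3) bounds the number of points.

Weights, credits, cell coordinates and the offset have $O(\log(n\Delta k\xi/\epsilon))$ bits. The searches and norm evaluations involve only local grids and queries, so they take space polynomial in $k$, $\xi$ and $1/\epsilon$. □

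## 5 Performance Analysis

### 5.1 A Potential Function

Fix a history that produces a sketch of $T$, and fix a median set $M$. In a chain step, let $E_b$ be the largest absolute change in $Z\widetilde C_M$ caused by moving one unit from $x_b$ to $y$ and updating $S$. Take $E_b=0$ if no unit moves.

We assign a *charge* to each operation.

- Promoting $x$ to $x'$ has charge $w(x)\,p(x')$.
- A chain step has charge $\sum_{b=1}^h\mu_b\big(p(x_0)+E_b/\theta\big)$.
- Insertions, merges and antichain steps have charge $0$.

A scale-$0$ cell holds only its center, so it has no rounding error and no exchanges. Every entry into any other cell is charged its price. By Lemma 3, this covers all later exchanges, including those caused by merges. Hence
$$Z\,|\widetilde C_M-C_M(T)|\le\theta\cdot(\text{total charge}). \tag{6}$$

Call a cell *near* if $H<R$, and *far* otherwise. Define $\psi$ and $\lambda$ by the following table, which also recalls $p$.

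| | $\psi$ | $\lambda$ | $p$ |
|---|---|---|---|
| near | $R-1$ | $-2B$ | $R$ |
| far | $6BH-2B\sqrt{RH}$ | $2B\sqrt{H/R}$ | $\sqrt{RH}$ |

In both cases $\psi\ge R-1$. The potential is the following sum over the active cells of all sketches:
$$\Phi=\sum_x\Big[w(x)\psi(x)-\lambda(x)\big(w(x)R(x)-\kappa(x)\big)\Big].$$

Each term is nonnegative by (5). For a far cell this uses $\psi-\lambda R=6BH-4B\sqrt{RH}\ge0$.

A merge does not change $\Phi$. Inserting $t$ increases $\Phi$ by $Z\psi(x)$, where $x$ is the scale-$0$ cell of $t$. Since $R(x)=1$ and $H(x)\le B\,d(t,M)$, this increase is at most
$$6B^2Z\,d(t,M). \tag{7}$$

**Lemma 5.** *A promotion or an antichain step decreases $\Phi$ by at least its charge.*

*Proof.* A promoted cell $x$ has credit $0$. Let $R,H$ belong to $x$, and let $H'=H(x')$. Since $x$ lies in the core of $x'$, we have $H'\le H$. We must show that
$$\psi(x)-\lambda(x)R\ge\psi(x')+p(x').$$

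- If $x$ is near, then so is $x'$. The two sides are $R-1+2BR$ and $2BR-1$.
- If $x$ is far and $x'$ is near, the left side is $6BH-4B\sqrt{RH}\ge2BR$.
- If both are far, the right side is $6BH'-(2B-1)\sqrt{BRH'}$, which increases with $H'$ for $H'\ge BR$. Replace $H'$ by $H$ and use $(2B-1)\sqrt B\ge4B$.

An antichain step decreases $\Phi$ by $\delta\sum\lambda(x)$, summed over the antichain. Assign to each near cell $x$ a median $c$ at $\ell_\infty$ distance less than $R(x)/B$ from its core. Then $c$ lies in $x$, at $\ell_\infty$ distance more than $2R(x)/B$ from the boundary. Every cell of smaller scale that contains $c$ is therefore contained in $x$.

So the members of the antichain assigned to $c$ all have the same scale. They all contain $c$, and there are at most $P$ of them. Thus at most $kP$ members have $\lambda=-2B$, and at least $kP$ members have $\lambda\ge2B$. □

### 5.2 Chain Steps

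At most scales of a chain, one of two situations occurs. In the first, all relevant medians are very close to $y$, and the offset accounts almost exactly for the move. In the second, all medians are very far from $y$, and the credit taken from $x_0$ pays for the error.

**Lemma 6.** *A chain step decreases $\Phi$ by at least its charge minus $3hB^I$.*

*Proof.* We use the subscript $b$ for quantities of $x_b$. Write $\delta=\mu_bR_b+\rho_b$ with $0\le\rho_b<R_b$. The decrease of $\Phi$ minus the charge equals
$$\Gamma=\lambda_0\delta+\sum_{b=1}^h(\mu_b\beta_b+\lambda_b\rho_b),\qquad
\beta_b=\psi_b-\psi_0+\lambda_0R_0-p_0-\frac{E_b}\theta. \tag{8}$$

*A bound for every index.* By (1), $E_b\le3\xi R_b$.

If $x_0$ is near, then $\psi_b\ge\psi_0$ and $\lambda_0R_0-p_0=-(2B+1)R_0\ge-3R_b$.

If $x_0$ is far, then $\lambda_0R_0-p_0\ge0$ and $\psi_0\le6BH_0$. Whether $x_b$ is near or far,
$$\psi_b\ge6BH_b-2B\sqrt{R_bH_b}-6BR_b.$$
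Both cores lie in $x_b$, so $|H_b-H_0|\le BR_b$. It follows that
$$\psi_b-\psi_0\ge-(6B^2+2B^{3/2}+6B)R_b-2B\sqrt{R_bH_0}\ge-7B^2R_b-2B\sqrt{R_bH_0}.$$

Let $D_b=2B\sqrt{R_bH_0}$ if $x_0$ is far, and $D_b=0$ otherwise. Since $7B^2+3\xi/\theta\le4\xi/\theta\le J/2$, in both cases
$$\beta_b\ge-JR_b/2-D_b. \tag{9}$$

*Three kinds of indices.* Call $b\ge1$ *exceptional* if $R_b<GR_0$, or if some median $c$ has
$$R_b/G\le\|c-y\|_\infty\le GR_b.$$
Call any other index *inner* if all medians have $\|c-y\|_\infty>GR_b$, and *outer* otherwise. Let $h_1,h_2,h_3$ count the exceptional, inner and outer indices, respectively. The widths are distinct powers of $B\ge16$, so
$$h_1\le(k+1)(\log_2J+1)\le h/(4J). \tag{10}$$

*Outer indices.* Here some median is within $R_b/G$ of $y$ in $\ell_\infty$. Every median is either that close or farther than $GR_b$.

Let $v$ be a point of the closure of $x_b$. A close median is at distance at most $2\xi R_b$ from $v$. Every other median is at distance at least $(G-1)R_b>2\xi R_b$. So the median nearest to $v$ is a close one, and
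$$\big|d(v,M)-\|v-y\|\big|\le\xi R_b/G,\qquad d(y,M)\le\xi R_b/G.$$
Hence $E_b\le2\xi R_b/G+\xi R_b/J\le\theta R_b/4$.

We also have $1\le R_0\le R_b/G$ and $H_0\le BR_b/G$. These give $\psi_0\le6B^2R_b/G$, and therefore
$$\beta_b\ge R_b-(6B^2+2B+2)\frac{R_b}G-\frac{R_b}4\ge\frac{R_b}2. \tag{11}$$

*The credit of $x_0$.* We claim that
$$\lambda_0\delta-\sum_b\mu_bD_b\ge(Jh_2-2B)\,\delta. \tag{12}$$

If $h_2\ge1$, the largest inner index has $R_b\ge B^{h_2}R_0$. Then
$$H_0\ge B(GB^{h_2}R_0-R_0/2)\ge GB^{h_2}R_0.$$
So $x_0$ is far, and $\lambda_0\ge2BJ\cdot4^{h_2}\ge\frac32Jh_2$.

Thus, if $x_0$ is near, then $h_2=0$ and (12) is an equality. If $x_0$ is far, then
$$\sum_b\mu_bD_b\le\lambda_0\delta\sum_b\sqrt{R_0/R_b}\le\lambda_0\delta\sum_{b\ge1}4^{-b}=\lambda_0\delta/3.$$
The left side of (12) is then at least $\frac23\lambda_0\delta\ge Jh_2\delta$. This proves the claim.

*Summation.* In (8), use (9) for exceptional and inner indices, and use (11) for outer indices. We have $\delta-R_b\le\mu_bR_b\le\delta$, $\lambda_b\rho_b\ge-2BR_b$ and $R_b\le B^{I-1}$. Together with (12), these give
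$$\Gamma\ge\delta\Big(\frac{Jh_2+h_3}2-\frac{Jh_1}2-2B\Big)-3hB^I.$$
By (10), $(Jh_2+h_3)/2\ge3h/8$ and $Jh_1/2\le h/8$. Also $2B\le h/4$. So the coefficient of $\delta$ is nonnegative. □

We can now state the main result.

**Theorem 1.** *Let the norm satisfy (1) and be computable in polynomial space. There is a deterministic mergeable $\epsilon$-sketch for $k$-medians of at most $n$ points from $\{0,\dots,\Delta-1\}^\xi$. Its estimate is an offset plus the cost of $O(k^3\xi^{15}\epsilon^{-3}\log^6(2\xi/\epsilon))$ weighted points. Insertions and merges use $(k\xi/\epsilon)^{O(1)}$ words, including working memory.*

*Proof.* Lemma 4 gives the size bounds. If no step has occurred, the sketch is exact.

Otherwise, the first step occurred when more than $k$ cells of scale $0$ were active. So $T$ has more than $k$ distinct points. Two of them share a nearest median in $M$, and they are at distance at least $1$ from each other. Hence $C_M(T)\ge1$.

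The potential starts at zero and ends nonnegative. By (7) and Lemmas 4–6, the total charge is at most
$$6B^2Z\,C_M(T)+3hB^I\cdot nI=6B^2Z\,C_M(T)+3Z.$$
Now (6) gives
$$|\widetilde C_M-C_M(T)|\le\frac\epsilon2\,C_M(T)+3\theta\le\epsilon\,C_M(T).$$
The algorithm does not depend on $M$, so this holds for all median sets at once. □

### 5.3 Memory Linear in the Dimension

For the Euclidean distance, we apply Theorem 1 to many low-dimensional projections and average the estimates. Averaging over projections to handle all median sets is an idea of Guo *et al.* [9]. Here the projections must also be fixed deterministically and have a short description.

We use the following case of a result of Clarkson and Woodruff [19, Theorem 2.2]. There is an absolute constant $K$ with this property. Let $0<\alpha<1$ and $j\ge1$, and let $A$ have $r\ge Kj/\alpha^2$ rows whose entries are $Kj$-wise independent uniform signs. Then each unit vector $v$ satisfies
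$$\Pr\big[\,\big|\|Av\|_2^2/r-1\big|>\alpha\,\big]\le2^{-j}. \tag{13}$$

For sign matrices $\Pi_1,\dots,\Pi_\ell$ of size $\zeta\times\xi$, define
$$|v|_i=\frac{\|\Pi_iv\|_2}{\sqrt\zeta},\qquad
\nu(v)=\Big(\frac1\ell\sum_i|v|_i^2\Big)^{1/2},\qquad
\chi(v)=\frac1\ell\sum_i(1-|v|_i^2)_+,$$
where $a_+=\max\{a,0\}$.

**Lemma 7.** *Let $0<\alpha\le1/3$ and $\tau=\alpha/k$. There are such matrices, with $\zeta=O(\tau^{-2})$ and $\ell=O(\xi\tau^{-2}\log(1/\tau))$, for which every unit vector satisfies*
$$\nu(v)^2\le1+\alpha,\qquad\chi(v)\le\tau. \tag{14}$$
*They can be found deterministically, stored and applied using $O(\ell+\zeta)$ words.*

*Proof.* Form each entry as the product of two signs. The first comes from one $O(\xi)$-wise independent array shared by all the matrices. The second comes from a $4$-wise independent array, chosen independently for each matrix. With the usual polynomial construction, the seeds take $O(\xi+\ell)=O(\ell)$ words.

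The entries of the stacked matrix are $O(\xi)$-wise independent. Apply (13) with accuracy $\alpha/4$ and $j=\Theta(\xi)$ to a $\frac14$-net of the sphere with at most $9^\xi$ points. The operator norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net. So, with probability at least $3/4$, we have $\nu(v)^2\le1+\alpha/2$ for all unit $v$.

Next, condition on the shared array. The matrices are then independent, and each has $4$-wise independent entries. For a unit vector $v$, the variable $|v|_i^2$ has mean $1$ and variance at most $2/\zeta$ [20]. Taking $\zeta=\lceil128/\tau^2\rceil$ gives $\mathbb E\chi(v)\le\tau/8$. Hoeffding's inequality then gives
$$\Pr[\chi(v)>\tau/4]\le e^{-\ell\tau^2/32}.$$
So, with probability at least $3/4$, we have $\chi\le\tau/4$ on a $\frac\tau{16}$-net with at most $(48/\tau)^\xi$ points.

Since $|\chi(v)-\chi(v')|\le2\nu(v-v')$, some seeds satisfy
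$$\nu(v)^2\le1+\alpha/2,\qquad\chi(v)\le\tau/2 \tag{15}$$
on the whole sphere.

To find suitable seeds, enumerate them and test (15) on the directions of all nonzero integer vectors with entries at most $\lceil10\xi/\tau\rceil$ in absolute value. These tests use rational arithmetic and fit in the stated space. The directions form a $\frac\tau{10}$-net. For any seeds that pass, the maximum of the seminorm $\nu$ on the sphere is at most
$$\frac{\sqrt{1+\alpha/2}}{1-\tau/10}\le\sqrt{1+\alpha}.$$
Then $\chi\le\tau/2+4\tau/10\le\tau$, which proves (14). □

**Theorem 2.** *For the Euclidean distance, there is a deterministic mergeable $\epsilon$-sketch for $k$-medians of at most $n$ points from $\{0,\dots,\Delta-1\}^\xi$ that uses $\xi\cdot(k/\epsilon)^{O(1)}$ words, including working memory.*

*Proof.* Take $\alpha=\epsilon/3$ in Lemma 7. We first show that every point $t$ and median set $M$ satisfy
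$$(1-\alpha)\,d(t,M)\le\frac1\ell\sum_i\min_{c\in M}|t-c|_i\le(1+\alpha)\,d(t,M). \tag{16}$$
This is clear if $t\in M$. Otherwise, the upper bound follows from Cauchy–Schwarz and (14), applied to the median nearest to $t$. For the lower bound, let $v_c=(t-c)/\|t-c\|_2$. Then
$$\min_c|t-c|_i\ge d(t,M)\min_c|v_c|_i\ge d(t,M)\Big(1-\sum_c(1-|v_c|_i^2)_+\Big).$$
Average over $i$ and use $k\tau=\alpha$.

For each $i$, keep the sketch of Theorem 1, with accuracy $\alpha$, for the points $\Pi_it+\xi\Delta\mathbf 1$. These points lie in $\{0,\dots,2\xi\Delta-1\}^\zeta$. To estimate $C_M(T)$, query the $i$-th sketch with $\Pi_iM+\xi\Delta\mathbf 1$, average the answers, and divide by $\sqrt\zeta$. By (16), the result is within a factor $(1\pm\alpha)^2$ of $C_M(T)$, and hence within $1\pm\epsilon$.

Each of the $\ell$ sketches uses $(k\zeta/\epsilon)^{O(1)}=(k/\epsilon)^{O(1)}$ words. The matrices do not depend on the data, so merging is done separately for each $i$. □

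The linear dependence on $\xi$ is necessary. If $T$ consists of $k$ distinct points, then $T$ is the only median set with estimate zero. Every $\epsilon$-sketch therefore needs $\log_2\binom{\Delta^\xi}{k}$ bits, which is $\Omega(k\xi)$ words for large $\Delta$.

## 6 Related Work

Guha *et al.* [2] introduced divide-and-conquer for streaming $k$-medians. Charikar *et al.* [3] obtained a randomized constant approximation with $k\,\mathrm{polylog}\,n$ memory. Har-Peled and Mazumdar [4] obtained accuracy $1+\epsilon$ with coresets, using memory exponential in $\xi$ and growing with $\log n$.

The closest deterministic result is that of [5], whose streaming algorithm repeatedly applies an offline Euclidean coreset construction. That construction also replaces distant points by a center and an offset. Coresets with an offset originate with Feldman *et al.* [18]. Lemma 6 shows that such replacements can be repeated without limit, with no reference clustering.

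The closest randomized results are [6–8]. They combine sampling with compact encodings, and [7, 8] achieve a number of words independent of $n$ and $\Delta$. Their dependence on $k$ and $\epsilon$ is much better than ours, and [7] also has fast updates. Braverman *et al.* [21] allow deletions. Guo *et al.* [9] allow both deletions and adaptively chosen inputs, in space near-linear in $k\xi$. Both use randomization and additional logarithmic factors. Our sketches do not allow deletions, but they are correct on every input, even one chosen with full knowledge of their state.

Agarwal *et al.* [11] formalized mergeability and proved it for the counters of Misra and Gries [10]. The $q$-digest [12] estimates one-dimensional ranks by moving sparse counts up a fixed hierarchy, and Gupta *et al.* [13] reduced the streaming memory for that problem to $O(1/\epsilon)$ words. Our cascade also uses a fixed hierarchy. Because it replaces whole sets of items at once, its size is polylogarithmic in the number of local grid points, and hence polynomial in $\xi$.

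## 7 Conclusion

Grid cells and frequent item counters, the ingredients proposed in [1], can be made to give a worst-case $(1+\epsilon)$-approximation for $k$-medians over insertion-only streams. The resulting sketch is deterministic and mergeable. Its number of words is polynomial in $k$, $\xi$ and $1/\epsilon$, and it is linear in $\xi$ for the Euclidean distance.

We have not optimized the exponents. Two questions remain open: whether these guarantees can be achieved with polynomial update time, and whether a deterministic sketch can match the randomized dependence on $k$ and $\epsilon$.
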